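\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\gain}{\mathsf{g}}
\newcommand{\cost}{\mathsf{c}}
\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Strong Converse Exponent for\\ Wyner's Common Information over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Tan proved that distributed simulation of a finite source at a rate below Wyner's common information fails exponentially fast. They showed that the exponent is positive by a compactness argument, which gives no estimate of its size. We determine how large an exponent can be guaranteed. Consider all finite sources in which one alphabet has at most $N$ letters, and all rates at least $\Delta$ below the common information. For fixed $\Delta>0$ and $N\to\infty$, the smallest strong converse exponent under the total variation distance is $(1+o(1))\Psi^{-1}(\Delta)/N$, for a function $\Psi$ that we identify. The numerator is asymptotic to $\Delta^2/8$ as $\Delta\to0$ and has order $\e^{\Delta}$ as $\Delta\to\infty$. We obtain the corresponding limit for the normalized R\'enyi divergence of every order in $(0,1]$, and find a transition at order $1/2$. We also determine, within absolute constant factors and for every $N$, blocklength and total variation error, the largest amount by which the rate can fall below the common information. In particular, at a fixed error, Wyner's lower bound holds uniformly over these sources if and only if the blocklength grows faster than $N$.
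\end{abstract}

\section{Introduction}

How long must a block be before Wyner's common information becomes a barrier to simulating a source? In distributed source simulation, two processors share a random message and must output, without communicating, sequences whose joint law is close to $n$ copies of a target $\pi=\pi_{XY}$. Wyner \cite{Wyner} measured closeness by the normalized relative entropy and showed that the least message rate is
\begin{equation}
C(\pi)=\min_{P_{WXY}:\;P_{XY}=\pi,\;X-W-Y}I(XY;W).\label{eq:C}
\end{equation}
Yu and Tan \cite{YT} strengthened the converse. At any rate $R<C(\pi)$, the total variation (TV) distance to the target is at least $1-4\e^{-nF(R)}$, where $F(R)>0$. They deduced that $C(\pi)$ is also the threshold for the R\'enyi divergences of orders in $(0,1]$. Their claim for orders in $(1,2]$ was corrected in \cite{YTcorr}. For larger orders and for exact simulation, which we do not treat, see the monograph \cite{YTmono} and the recent work \cite{Yu26}.

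The exponent $F(R)$ is given by a variational formula in the style of Oohama \cite{Oohama}, in which the two constraints in \eqref{eq:C} become divergence penalties. To bound it from below, one has to turn a distribution that nearly satisfies the constraints into one that satisfies them exactly. Either constraint is easy to restore, but doing so generally violates the other. Yu and Tan point out this obstacle and get around it by compactness \cite[Lemma~1 and Appendix~C]{YT}. Their argument does not tell us how the exponent depends on the gap $C(\pi)-R$ or on the alphabets.

The closest quantitative work that we know of is by Braun, Jain, Lee and Pokutta \cite{BJLP}. They extended Witsenhausen's dual characterization of $C(\pi)$ \cite{Wits} and used dual witnesses to obtain lower bounds that survive perturbation of the source. The strength of such a bound depends on the witness, and hence on the source. George, Hsieh and Chitambar \cite{GHC} gave one-shot bounds in terms of smoothed information measures. To our knowledge, even the order of the exponent that can be guaranteed for a given alphabet size has not been determined.

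\subsection{Main Contributions}

We prove a converse that depends on the source only through $C(\pi)$ and the size $N$ of one alphabet, and we construct sources that match it as $N\to\infty$. For a fixed gap, the worst-case exponent is asymptotic to a constant divided by $N$. We find this constant for every gap, under the TV distance and under each R\'enyi order in $(0,1]$. This is the limit of any improvement of the exponent in \cite{YT} that is expressed through $N$ and the gap alone.

We also show that at a fixed TV error, the rate can fall below $C(\pi)$ by an amount of order $\log(1+\sqrt{N/n})$, and no more. In almost lossless compression, Chebyshev's inequality bounds the analogous saving by $O(\log N/\sqrt n)$. The blocklength needed for the converse to take effect is thus linear in $N$ here, and at most of order $\log^2N$ there.

The main tool is a construction that restores the marginal while preserving the Markov chain. It attaches a random weight from a Tweedie family \cite{Jorg} to each letter of one alphabet. The matching sources are built from an integral representation of $a\log a$, and they show that this construction is asymptotically optimal. Two other steps use known methods. Our single-letterization follows the change of measure technique of Gu and Effros \cite{GuEffros} and Tyagi and Watanabe \cite{TW}. Our lower bounds on $C(\pi)$ use dual witnesses in the sense of \cite{Wits,BJLP}, or the rectangle bound of communication complexity \cite{KN}.

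\subsection{Notation}

Logarithms are natural and source alphabets are finite. For $N\ge2$, let $\Pi_N$ be the class of distributions on $\calX\times\calY$ with $|\calX|\le N$ and $\calY$ any finite set. We write $pq$ for the product of distributions $p$ on $\calX$ and $q$ on $\calY$. For $a,b\ge0$, let $d(a\|b):=a\log(a/b)-a+b\ge0$, with the usual conventions at zero. Then $D(P\|Q)=\sum d(P\|Q)$ for distributions $P,Q$. The TV distance is $|P-Q|:=\frac12\sum_z|P(z)-Q(z)|$. We use the discrepancies
\[
D_\alpha(P\|Q):=\frac{1}{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}\quad(0<\alpha<1),\qquad D_1:=D,\qquad D_{\TV}(P\|Q):=\log\frac1{1-|P-Q|}.
\]
The symbol $\star$ denotes an element of $(0,1]\cup\{\TV\}$. For $P,Q$ with full support, Chernoff's theorem \cite[Section~11.9]{CT} states that
\begin{equation}
\lim_{n\to\infty}\frac1nD_{\TV}(P^n\|Q^n)=\sup_{0<\alpha<1}(1-\alpha)D_\alpha(P\|Q).\label{eq:chernoff}
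\end{equation}

We need some elementary properties of $C$. By the support lemma \cite[Appendix~C]{EK}, allowing $W$ in \eqref{eq:C} to be a real random vector does not change the minimum. The choice $W=X$ gives $C(\pi)\le\log N$ on $\Pi_N$. For any finite random variable $U$,
\begin{equation}
C(P_{XY})\le I(XY;U)+\sum_uP_U(u)\,C(P_{XY|U=u}),\label{eq:chain}
\end{equation}
as one sees by appending to $U$ an optimal auxiliary for each conditional law. Finally, if $W$ is optimal in \eqref{eq:C} and $\pi\ll T$, then
\begin{equation}
\sum_wP_W(w)\,D(P_{X|W=w}P_{Y|W=w}\|T)=C(\pi)+D(\pi\|T).\label{eq:average}
\end{equation}

\subsection{Problem Formulation}

An $(n,R)$ \emph{code} consists of a message $M$, uniform on a set of size at most $\e^{nR}$, and kernels $P_{X^n|M}$ and $P_{Y^n|M}$. It induces the law $P_{MX^nY^n}=P_MP_{X^n|M}P_{Y^n|M}$. Define
\[
E_\star(\pi,R):=\inf_{n\ge1}\ \inf_{(n,R)\text{ codes}}\ \frac1nD_\star(P_{X^nY^n}\|\pi^n).
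\]
Each $D_\star$ is subadditive under concatenation of codes, so the infimum over $n$ is also the limit as $n\to\infty$. Thus $E_{\TV}$ is the strong converse exponent, of which $F(R)$ is a lower bound, and $E_\alpha$ is the optimal normalized R\'enyi divergence. The \emph{worst-case exponent} at gap $\Delta>0$ is
\[
E_{\star,N}(\Delta):=\inf\big\{E_\star(\pi,R):\ \pi\in\Pi_N,\ 0\le R\le C(\pi)-\Delta\big\}.
\]
We also let $R^*(\pi,n,\varepsilon)$ be the least $R$ for which some $(n,R)$ code has $|P_{X^nY^n}-\pi^n|\le\varepsilon$.

\section{Main Results}

For $\alpha\in(0,1]$ and $s,\lambda\ge0$, define
\begin{equation}
\kappa_\alpha(s):=\int_0^s(1+u)^{-1/\alpha}\,du,\qquad
G_\alpha(\lambda):=\int_0^\infty\frac{\e^{-\lambda\kappa_\alpha(s)}-\e^{-\lambda s}}{s^2}\,ds.\label{eq:G}
\end{equation}
Let $\widehat G_\alpha$ be the least concave majorant of $G_\alpha$ on $[0,\infty)$, and let $G^*_\alpha:=\sup_\lambda G_\alpha(\lambda)$. For $t\ge0$, put
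\[
\Psi_\alpha(t):=\inf_{\lambda>0}\Big\{\lambda t+\frac{\widehat G_\alpha(\lambda)}{\lambda}\Big\},\qquad
\Psi_{\TV}(t):=\inf_{0<\alpha<1}\Psi_\alpha\Big(\frac t{1-\alpha}\Big).
\]

\begin{thm}[Worst-Case Exponents]\label{thm:main}
For every $\star\in(0,1]\cup\{\TV\}$ and every $\Delta>0$,
\[
\lim_{N\to\infty}N\,E_{\star,N}(\Delta)=\Psi_\star^{-1}(\Delta).
\]
The limit is unchanged if only sources with full support and the rate $R=0$ are admitted.
\end{thm}

The next lemma, proved in Appendix~\ref{app:psi}, shows that the inverse exists and describes it.

\begin{lem}\label{lem:psi}
The functions above have the following properties.
\begin{enumerate}
\item[(i)] If $\alpha\ge\frac12$, then $G_\alpha$ is concave and $G_\alpha^*=\frac1{2\alpha}$. If $\alpha<\frac12$, then $\frac1{2\alpha}<G^*_\alpha\le\frac1\alpha$.
\item[(ii)] Each $\Psi_\star$ is a concave increasing bijection of $[0,\infty)$. For $t>0$,
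\begin{align*}
\log(t/\alpha)&\le\Psi_\alpha(t)\le\min\big\{2\sqrt{G_\alpha^*t},\ 1+\log(1+t/\alpha)\big\},\\
\log(4t)&\le\Psi_{\TV}(t)\le\min\big\{\sqrt{8t},\ 1+\log(1+4t)\big\}.
\end{align*}
\item[(iii)] As $t\downarrow0$, $\Psi_\alpha(t)\sim2\sqrt{G^*_\alpha t}$ and $\Psi_{\TV}(t)\sim\sqrt{8t}$.
\end{enumerate}
\end{lem}

\begin{rem}
The limit in Theorem~\ref{thm:main} has order $\e^\Delta$ as $\Delta\to\infty$. As $\Delta\downarrow0$, it is asymptotic to $\Delta^2/8$ for the TV distance and to $\alpha\Delta^2/2$ for orders $\alpha\in[\frac12,1]$. For $\alpha<\frac12$ it is still quadratic, but its coefficient is strictly smaller than $\alpha/2$.
\end{rem}

\begin{rem}\label{rem:closed}
Two orders have simple formulas. With $\psi$ the digamma function,
\[
\Psi_1(t)=\inf_{\lambda>0}\big\{\lambda t+\psi(1+\lambda)-\log\lambda\big\},\qquad
\Psi_{1/2}(t)=\inf_{\lambda>0}\Big\{\lambda t+\int_\lambda^\infty\frac{1-\e^{-z}}{z^2}\,dz\Big\}.
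\]
The first concerns Wyner's original criterion, and the second concerns the fidelity.
\end{rem}

The sources that we construct for Theorem~\ref{thm:main} have $|\calY|$ exponential in $N$. The next theorem holds for each $N$, and its examples use two alphabets of size $N$.

\begin{thm}[Fixed Alphabet Size under the TV Distance]\label{thm:finite}
The following statements hold, and they remain true if $\Pi_N$ is restricted to sources with $|\calY|\le N$.
\begin{enumerate}
\item[(i)] There are absolute constants $K_1,K_2>0$ such that, for all $N\ge2$, $n\ge1$ and $\varepsilon\in(0,1)$,
\[
K_1\log\big(1+\sqrt{N\delta}\big)\le\sup_{\pi\in\Pi_N}\big\{C(\pi)-R^*(\pi,n,\varepsilon)\big\}\le K_2\log\big(1+\sqrt{N\delta}\big),
\]
where $\delta:=\min\{1,\frac1n\log\frac1{1-\varepsilon}\}$.
\item[(ii)] For all $N\ge2$,
\[
\frac1{8\big(\sqrt N+\frac32\log N+\frac92\big)^2}\le\inf_{\pi\in\Pi_N,\ 0\le R<C(\pi)}\frac{E_{\TV}(\pi,R)}{(C(\pi)-R)^2}\le\frac1{8(N-1)}.
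\]
\end{enumerate}
\end{thm}

By part (i), for fixed $\varepsilon\in(0,1)$, the bound $R^*\ge C(\pi)-o(1)$ holds uniformly on $\Pi_N$ if and only if $n/N\to\infty$. The converse halves of both theorems come from one non-asymptotic inequality.

\begin{thm}[Uniform Converse]\label{thm:converse}
Let $k_\alpha:=1/\alpha$ and $k_{\TV}:=2$. If $\pi\in\Pi_N$ and an $(n,R)$ code satisfies $\frac1nD_\star(P_{X^nY^n}\|\pi^n)\le\delta<\infty$, then
\[
C(\pi)-R\le\Psi_\star(N\delta)+3\sqrt{k_\star\delta}\,(3+\log N).
\]
\end{thm}

\section{The Proof of Theorem~\ref{thm:converse}}

For $f\in[0,1]$, define
\[
\phi_\alpha(f):=\int_f^1(v^{-\alpha}-1)\,dv=
\begin{cases}\dfrac{\alpha+(1-\alpha)f-f^{1-\alpha}}{1-\alpha},&\alpha<1,\\[6pt] f-1-\log f,&\alpha=1.\end{cases}
\]
Our first lemma bounds the common information that is created when mass is removed from a product distribution.

\begin{lem}[Thinning a Product Distribution]\label{lem:thin}
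Let $|\calX|\le N$, let $p,q$ be distributions on $\calX,\calY$, and let $f:\calX\times\calY\to[0,1]$ have $z:=\E_{pq}f>0$. For all $\alpha\in(0,1]$ and $\lambda>0$,
\[
z\,C\Big(\frac{pqf}{z}\Big)\le\lambda N\,\E_{pq}\phi_\alpha(f)+\frac{\widehat G_\alpha(\lambda)}\lambda+1-z.
\]
\end{lem}

Now suppose that a distribution nearly satisfies the constraints in \eqref{eq:C}. We replace its conditional laws by products, thin them until their mixture lies below $\pi$, and handle the leftover mass by revealing $X$. This yields a quantitative substitute for the compactness step in \cite{YT}.

\begin{lem}[Restoring Both Constraints]\label{lem:stable}
Let $\pi\in\Pi_N$, and let $Q=Q_{WXY}$ be a distribution on a finite set. Put $\gamma_1:=I_Q(X;Y|W)$ and $\gamma_2:=D(Q_{XY}\|\pi)$, and assume $\gamma_2<\infty$. For $\alpha\in(0,1)$,
\[
C(\pi)\le I_Q(XY;W)+\Psi_\alpha\Big(N\Big(\frac\alpha{1-\alpha}\gamma_1+\gamma_2\Big)\Big)+\sqrt{8(\gamma_1+\gamma_2)}\,(3+\log N).
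\]
If $\gamma_1=0$, this also holds for $\alpha=1$, with $\frac\alpha{1-\alpha}\gamma_1$ read as zero.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:repair}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $T$ be a distribution on $\calX^n\times\calY^n$ for which $\delta_1:=\frac1nD(T\|P_{X^nY^n})$ and $\delta_2:=\frac1nD(T\|\pi^n)$ are finite. Extend it to $T_{MX^nY^n}:=T\,P_{M|X^nY^n}$. Let $V$ be independent and uniform on $\{1,\dots,n\}$, and let $Q$ be the law under $T$ of
\[
W:=(M,X^{V-1},Y^{V-1},V),\qquad X:=X_V,\qquad Y:=Y_V.
\]
Under $P$, the law of $(X_i,Y_i)$ given $(M,X^{i-1},Y^{i-1})$ is a product. The divergence of a joint law from any product is at least its mutual information. The chain rule therefore gives
\[
n\delta_1=D(T_{MX^nY^n}\|P_{MX^nY^n})\ge nI_Q(X;Y|W).
\]
The chain rule and convexity give $D(Q_{XY}\|\pi)\le\delta_2$. Moreover,
\[
nI_Q(XY;W)\le nD(Q_{XY|W}\|\pi|Q_W)=D(T_{X^nY^n|M}\|\pi^n|T_M)=I_T(M;X^nY^n)+n\delta_2\le n(R+\delta_2).
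\]
We claim that
\begin{equation}
C(\pi)-R\le\Psi_\alpha\Big(N\Big(\frac\alpha{1-\alpha}\delta_1+\delta_2\Big)\Big)+3\sqrt{\delta_1+\delta_2}\,(3+\log N).\label{eq:twodelta}
\end{equation}
If $\delta_1+\delta_2>1/8$, this follows from $C(\pi)\le\log N$. Otherwise $\delta_2\le\sqrt{(\delta_1+\delta_2)/8}$, and it follows from Lemma~\ref{lem:stable} because $3\sqrt8+1/\sqrt8<9$.

It remains to choose $T$. For $\star=1$, take $T=P_{X^nY^n}$, so that $\delta_1=0$ and $\delta_2\le\delta$. For $\star=\alpha<1$, take $T\propto P_{X^nY^n}^\alpha(\pi^n)^{1-\alpha}$. Then $\frac\alpha{1-\alpha}\delta_1+\delta_2=\frac1nD_\alpha(P_{X^nY^n}\|\pi^n)\le\delta$, and hence $\delta_1+\delta_2\le\delta/\alpha$. For $\star=\TV$, take $T\propto\min\{P_{X^nY^n},\pi^n\}$. The normalizing constant is at least $\e^{-n\delta}$, so $\delta_1,\delta_2\le\delta$, and we take the infimum of \eqref{eq:twodelta} over $\alpha\in(0,1)$.
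\end{IEEEproof}

\section{Extremal Sources and the Proof of Theorem~\ref{thm:main}}

Our sources are close to product distributions. The variable $Y$ has one coordinate for each letter $x$ but one. Most coordinates equal zero, and a nonzero value in coordinate $x$ makes the event $X=x$ less likely.

A \emph{pattern} $\tau$ consists of numbers $r,h>0$, an integer $J\ge1$, and numbers $\ell_j\ge0$ and $f_j\in(0,1]$ for $1\le j\le J$. With it we associate
\[
s_j:=jh,\qquad m_j:=h/s_j^2,\qquad \nu_j:=m_j\e^{-\ell_j},
\]
and a gain and costs
\[
\gain(\tau):=r\sum_{j=1}^J\big[\nu_j(1+\ell_j-s_jf_j)-m_j\e^{-s_j}\big],\qquad
\cost_\alpha(\tau):=r^2\sum_{j=1}^J\nu_j\phi_\alpha(f_j).
\]
A \emph{design} $\theta$ assigns weights $\theta_\tau\ge0$ to finitely many patterns, subject to $\sum_\tau\theta_\tau<1$ and $\sum_\tau\theta_\tau r_\tau<1$. The designs form a convex set that contains zero. Put
\[
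\gain(\theta):=\sum_\tau\theta_\tau\gain(\tau),\qquad
\cost_\alpha(\theta):=\sum_\tau\theta_\tau\cost_\alpha(\tau),\qquad
\cost_{\TV}(\theta):=\sup_{0<\alpha<1}(1-\alpha)\cost_\alpha(\theta).
\]

Given a design and a large $N$, let $\calI$ contain $\lfloor\theta_\tau N\rfloor$ letters of each pattern $\tau$. A subscript $x$ refers to the pattern of the letter $x$. Let $\calX:=\calI\cup\{0\}$, so that $|\calX|\le N$. Put $p(x):=r_x/N$ for $x\in\calI$, and give the remaining mass to $0$. Let $\calY:=\prod_{x\in\calI}\{0,\dots,J_x\}$. Under $q$, the coordinates $Y_x$ are independent and
\[
q(Y_x=j):=p(x)\nu_{x,j}\qquad(1\le j\le J_x),
\]
with the remaining mass at $j=0$. Set $f_{x,0}:=1$ and $s_{x,0}:=\ell_{x,0}:=0$. Define $f(x,y):=f_{x,y_x}$ for $x\in\calI$ and $f(0,y):=1$. Our source is
\[
\pi_N:=pqf/Z,\qquad Z:=\E_{pq}f.
\]
For large $N$ it is well defined and has full support.

\begin{lem}[Sources from Designs]\label{lem:source}
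For a fixed design $\theta$ and each $\star$, as $N\to\infty$,
\[
C(\pi_N)\ge\gain(\theta)-O(1/N),\qquad N\,E_\star(\pi_N,0)\le\cost_\star(\theta)+O(1/N).
\]
\end{lem}

\begin{lem}[Optimal Designs]\label{lem:design}
For each $\star$ and $t>0$, we have $\sup\{\gain(\theta):\cost_\star(\theta)\le t\}\ge\Psi_\star(t)$.
\end{lem}

These lemmas are proved in Appendix~\ref{app:source}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $0<t<\Psi_\star^{-1}(\Delta)$. For large $N$,
\[
\Psi_\star(t)+3\sqrt{k_\star t/N}\,(3+\log N)<\Delta.
\]
By Theorem~\ref{thm:converse}, no code with gap at least $\Delta$ then has normalized discrepancy at most $t/N$. Hence $E_{\star,N}(\Delta)\ge t/N$.

Now let $t>\Psi_\star^{-1}(\Delta)$. Lemma~\ref{lem:design} gives a design with $\gain(\theta)>\Delta$ and $\cost_\star(\theta)\le t$. By Lemma~\ref{lem:source}, $C(\pi_N)\ge\Delta$ for large $N$, and so $N E_{\star,N}(\Delta)\le N E_\star(\pi_N,0)\le t+o(1)$. This half uses only sources with full support and the rate zero.
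\end{IEEEproof}

\section{The Proof of Theorem~\ref{thm:finite}}

\subsection{Proof of Part (i)}

If $\delta=1$, the upper bound follows from $C(\pi)\le\log N$. If $\delta<1$, apply Theorem~\ref{thm:converse}. By Lemma~\ref{lem:psi}(ii), $\Psi_{\TV}(N\delta)$ is at most a constant times $\log(1+\sqrt{N\delta})$. The same is true of $\sqrt\delta(3+\log N)$, since concavity gives $\sqrt\delta\log(1+\sqrt N)\le\log(1+\sqrt{N\delta})$.

For the lower bound, let $P$ be a product distribution on $\{1,\dots,N\}^2$. Let $\calF$ be a set with $P(\calF)\le\delta/2$, and put $\pi:=P(\,\cdot\,|\calF^c)$. Then
\[
1-|P^n-\pi^n|=(1-P(\calF))^n\ge\e^{-n\delta}\ge1-\varepsilon,
\]
so $R^*(\pi,n,\varepsilon)=0$. In \eqref{eq:C}, each conditional law of $(X,Y)$ is supported on a rectangle disjoint from $\calF$. Thus \eqref{eq:average} with $T=\pi$ gives
\begin{equation}
C(\pi)\ge\log\frac{1-P(\calF)}{\max\{P(\mathcal A\times\mathcal B):(\mathcal A\times\mathcal B)\cap\calF=\emptyset\}}.\label{eq:rect}
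\end{equation}

First put $\rho:=\frac12\min\{1,\sqrt{N\delta}\}$. Let both marginals of $P$ give mass $\rho/(N-1)$ to each $x<N$, and let $\calF:=\{(x,x):x<N\}$. Then $P(\calF)=\rho^2/(N-1)\le\delta/2$. The masses of the two sides of a rectangle that avoids $\calF$ sum to at most $2-\rho$. Hence
\begin{equation}
C(\pi)\ge\log(1-\rho^2)-2\log(1-\rho/2)\ge\rho-\tfrac43\rho^2\ge\tfrac16\min\{1,\sqrt{N\delta}\}.\label{eq:ex1}
\end{equation}

Next suppose $N\delta\ge256$. Let $P$ be uniform, and let $\calF$ consist of $k:=\lfloor\delta N^2/2\rfloor\ge\delta N^2/4$ independent uniform samples. A given rectangle of mass at least $2N/k$ avoids $\calF$ with probability at most $\e^{-2N}$. There are at most $4^N<\e^{2N}$ rectangles, so some choice of $\calF$ meets all those of mass at least $2N/k$. For this choice, \eqref{eq:rect} gives
\[
C(\pi)\ge\log(N\delta/16)\ge\tfrac12\log(N\delta).
\]
Together with \eqref{eq:ex1} for $N\delta<256$, this proves part (i).

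\subsection{Proof of Part (ii)}

The lower bound follows from Theorem~\ref{thm:converse} and $\Psi_{\TV}(t)\le\sqrt{8t}$.

For the upper bound, let $P$ be uniform on $\{1,\dots,N\}^2$ and put $L(x,y):=1-N\,1\{x=y\}$. Then $\E_PL=0$ and $\E_PL^2=N-1$. Let $\pi:=(1+\rho L)P$ for small $\rho>0$. We use the inequality
\begin{equation}
d(a\|1)+d(b\|1)+(a-1)(b-1)\ge0\qquad(a,b\ge0).\label{eq:ab}
\end{equation}
To verify it, minimize over $b$. The minimum is attained at $b=\e^{1-a}$ and equals $a\log a-2a+3-\e^{1-a}$. This function and its derivative vanish at $a=1$, and its second derivative $1/a-\e^{1-a}$ is nonnegative.

For any product $p'q'$, average \eqref{eq:ab} over $x$ with $a=Np'(x)$ and $b=Nq'(x)$. This gives $D(p'q'\|P)\ge\E_{p'q'}L$. By \eqref{eq:average} and $D(\pi\|P)\le\rho^2(N-1)$,
\[
C(\pi)\ge\E_\pi L-D(\pi\|P)\ge(N-1)\rho(1-\rho).
\]
On the other hand, $(1-\alpha)D_\alpha(P\|\pi)=\frac12\alpha(1-\alpha)(N-1)\rho^2+O(\rho^3)$ uniformly in $\alpha$, for fixed $N$. So $E_{\TV}(\pi,0)\le(N-1)\rho^2/8+O(\rho^3)$ by \eqref{eq:chernoff}. Letting $\rho\downarrow0$ completes the proof.

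\section{Conclusion and Future Work}

We have found the large-alphabet limit of the worst-case strong converse exponent for Wyner's common information when the size of one alphabet is constrained. The result covers the TV distance and all R\'enyi orders in $(0,1]$. Codes with no common randomness already attain the limit.

Two questions remain open. We do not know the limit at a fixed gap when both alphabets have at most $N$ letters, although Theorem~\ref{thm:finite} shows that the order $1/N$ persists under the TV distance. We also do not know whether the upper bound $1/(8(N-1))$ in Theorem~\ref{thm:finite}(ii) is exact for each $N$.

\appendices

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

\subsection{A Probabilistic Representation of $G_\alpha$}

Fix $\alpha$, and write $\kappa:=\kappa_\alpha$ and $\beta:=(1-\alpha)/\alpha$. Then $\kappa(s)=(1-(1+s)^{-\beta})/\beta$ for $\alpha<1$, and $\kappa(s)=\log(1+s)$ for $\alpha=1$. For $\lambda>0$, let $\mu_\lambda$ be the law of a random variable $A\ge0$ with
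\begin{equation}
\E\,\e^{-\lambda sA}=\e^{-\lambda\kappa(s)}.\label{eq:laplace}
\end{equation}
These are Tweedie laws. For $\alpha=1$, $\lambda A$ is a gamma variable of shape $\lambda$ and scale one. For $\alpha<1$, $\lambda A$ is the sum of a Poisson$(\lambda/\beta)$ number of independent gamma variables of shape $\beta$ and scale one. By \eqref{eq:laplace}, $A$ has mean $1$ and variance $1/(\alpha\lambda)$, and its fourth cumulant is a constant times $\lambda^{-3}$.

For $a\ge0$ and $u>0$, Taylor's formula gives
\begin{equation}
\frac{\e^{-ua}-\e^{-u}+u\e^{-u}(a-1)}{u^2}=\int_1^a(a-b)\,\e^{-ub}\,db\ \ge0,\qquad
d(a\|1)=\int_1^a\frac{a-b}{b}\,db.\label{eq:taylor}
\end{equation}
The integral of the first expression over $u\in(0,\infty)$ is the second. This is a form of the classical L\'evy--Khintchine representation of $a\log a$. Set $a=A$, take expectations using Tonelli's theorem, and substitute $u=\lambda s$. We obtain
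\begin{equation}
\E[A\log A]=G_\alpha(\lambda)/\lambda.\label{eq:AlogA}
\end{equation}
Jensen's inequality under the law $a\,\mu_\lambda(da)$ gives $\E[A\log A]\le\log\E A^2$. Hence
\begin{equation}
0<G_\alpha(\lambda)\le\widehat G_\alpha(\lambda)\le\lambda\log\Big(1+\frac1{\alpha\lambda}\Big)\le\frac1\alpha,\label{eq:Gupper}
\end{equation}
where we used the concavity of $\lambda\log(1+1/(\alpha\lambda))$.

\subsection{Proof of Part (i)}

For $a\ge0$, we have $|d(a\|1)-\frac12(a-1)^2|\le\frac12|a-1|^3$. Also $\E(A-1)^4=O(\lambda^{-2})$ as $\lambda\to\infty$. So \eqref{eq:AlogA} gives $G_\alpha(\lambda)\to1/(2\alpha)$.

Differentiate \eqref{eq:G} twice and use $\int_0^\infty\kappa'\e^{-\lambda\kappa}\,ds=(1-\e^{-\lambda\kappa(\infty)})/\lambda$. For $\lambda>0$, this yields
\begin{equation}
G_\alpha''(\lambda)=\int_0^\infty\Big(\frac{\kappa(s)^2}{s^2}-\kappa'(s)\Big)\e^{-\lambda\kappa(s)}\,ds-\frac{\e^{-\lambda\kappa(\infty)}}\lambda.\label{eq:G2}
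\end{equation}
With $1+s=\e^{2v}$, we have
\[
\frac{\kappa(s)^2}{s^2\kappa'(s)}=\Big(\frac{\sinh\beta v}{\beta\sinh v}\Big)^2,
\]
read as $(v/\sinh v)^2$ when $\beta=0$.

If $\alpha\ge\frac12$, then $\beta\le1$ and this ratio is at most one. So $G_\alpha$ is concave. Being nonnegative, it is nondecreasing, and its supremum is its limit.

If $\alpha<\frac12$, the ratio exceeds one. The integral in \eqref{eq:G2} is then at least a positive constant times $\e^{-\lambda\kappa(1)}$, which dominates the last term for large $\lambda$. So $G_\alpha$ is eventually strictly convex. Since it has a finite limit, it eventually lies strictly above that limit. Together with \eqref{eq:Gupper}, this proves part (i).

We can now verify Remark~\ref{rem:closed}. For the gamma law, \eqref{eq:AlogA} reads $G_1(\lambda)/\lambda=\psi(1+\lambda)-\log\lambda$. For $\alpha=\frac12$, \eqref{eq:G2} reads $G_{1/2}''(\lambda)=-\e^{-\lambda}/\lambda$. With the limit $1$ at infinity, this gives $G_{1/2}(\lambda)=\int_1^\infty(1-\e^{-\lambda z})z^{-2}\,dz$.

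\subsection{Proof of Parts (ii) and (iii)}

The bound $\Psi_\alpha(t)\le2\sqrt{G_\alpha^*t}$ follows from $\widehat G_\alpha\le G_\alpha^*$. The other upper bound follows from \eqref{eq:Gupper} with $\lambda=1/t$.

Bernoulli's inequality gives $\kappa_\alpha(s)\le\alpha\log(1+s/\alpha)$, and hence $G_\alpha(\lambda)\ge G_1(\alpha\lambda)/\alpha$. Since $\widehat G_1=G_1$ and $\alpha(1-\alpha)\le\frac14$, we get
\begin{equation}
\Psi_\alpha(t)\ge\Psi_1(t/\alpha),\qquad\Psi_1(4t)\le\Psi_{\TV}(t)\le\Psi_{1/2}(2t).\label{eq:sandwich}
\end{equation}
Because $\psi(1+\lambda)\ge\psi(1)>-1$, we also have
\begin{equation}
G_1(\lambda)/\lambda\ge-1-\log\lambda,\label{eq:G1lower}
\end{equation}
so $\Psi_1(t)\ge\log t$. The inequalities in part (ii) follow. Each $\Psi_\star$ is an infimum of increasing affine functions, so it is concave and nondecreasing. It is also unbounded and tends to $0$ at $0$. Hence it is an increasing bijection.

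The function $\widehat G_\alpha$ is nondecreasing with supremum $G_\alpha^*$, and $\widehat G_\alpha(\lambda)/\lambda$ is nonincreasing. Treating $\lambda\le\lambda_0$ and $\lambda>\lambda_0$ separately, we find
\[
\Psi_\alpha(t)\ge\min\Big\{\widehat G_\alpha(\lambda_0)/\lambda_0,\ 2\sqrt{\widehat G_\alpha(\lambda_0)\,t}\Big\}.
\]
Letting $t\downarrow0$ and then $\lambda_0\to\infty$ proves part (iii) for $\Psi_\alpha$. The statement for $\Psi_{\TV}$ follows from \eqref{eq:sandwich}.

\section{Proofs of Lemmas~\ref{lem:thin} and~\ref{lem:stable}}\label{app:repair}

\subsection{Proof of Lemma~\ref{lem:thin}}

We first tilt the laws \eqref{eq:laplace}. For a number $f\in(0,1]$, put $s:=f^{-\alpha}-1\ge0$ and
\[
\mu_{\lambda,f}(da):=\e^{\lambda\kappa(s)-\lambda sa}\mu_\lambda(da).
\]
This law has mean $\kappa'(s)=f$. Moreover,
\begin{equation}
\kappa(s)-s\kappa'(s)=\phi_\alpha(\kappa'(s)),\label{eq:legendre}
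\end{equation}
since both sides vanish at $s=0$ and have derivative $-s\kappa''(s)$. Therefore
\begin{equation}
D(\mu_{\lambda,f}\|\mu_\lambda)=\lambda\phi_\alpha(f).\label{eq:tilt}
\end{equation}
For $\alpha<1$, let $\mu_{\lambda,0}$ be the point mass at zero. Then \eqref{eq:tilt} still holds, because $\mu_\lambda(\{0\})=\e^{-\lambda/\beta}$ and $\phi_\alpha(0)=1/\beta$.

For $f>0$, let $\mu^*_{\lambda,f}(da):=(a/f)\,\mu_{\lambda,f}(da)$, with expectation $\E_f^*$. Then
\[
D(\mu^*_{\lambda,f}\|\mu_\lambda)=\E_f^*\log A+\log\frac1f+\lambda\kappa(s)-\lambda s\,\E_f^*A.
\]
By the Cauchy--Schwarz inequality, $\E^*_fA\ge f$. The density of $\mu^*_{\lambda,f}$ with respect to $\mu^*_{\lambda,1}$ is nonincreasing, so $\E^*_f\log A\le\E^*_1\log A$. The last quantity is $G_\alpha(\lambda)/\lambda$ by \eqref{eq:AlogA}. Thus
\begin{equation}
D(\mu^*_{\lambda,f}\|\mu_\lambda)\le\frac{G_\alpha(\lambda)}\lambda+\log\frac1f+\lambda\phi_\alpha(f).\label{eq:biased}
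\end{equation}

We turn to the lemma. Delete the letters outside the supports of $p$ and $q$. If $\alpha=1$, we may assume $f>0$ everywhere, since otherwise the bound is infinite. Put $\lambda_x:=\lambda Np(x)$, and let $(X,Y)\sim pqf/z$. Given $(X,Y)=(x,y)$, draw a vector $W=(A_u)_{u\in\calX}$ with independent coordinates
\[
A_x\sim\mu^*_{\lambda_x,f(x,y)},\qquad A_u\sim\mu_{\lambda_u,f(u,y)}\quad(u\ne x).
\]
The factor $f(x,y)$ cancels, and the joint law of $(X,Y,W)$ is
\[
\frac1z\,\big[p(x)\,a_x\big]\,\Big[q(y)\prod_{u\in\calX}\mu_{\lambda_u,f(u,y)}(da_u)\Big].
\]
Its density with respect to $\mu:=\prod_u\mu_{\lambda_u}$ is a function of $(x,a)$ times a function of $(y,a)$. Hence $X-W-Y$, and
\[
C(pqf/z)\le I(XY;W)\le\E\,D(P_{W|XY}\|\mu).
\]
By \eqref{eq:tilt} and \eqref{eq:biased},
\[
D(P_{W|X=x,Y=y}\|\mu)\le\frac{G_\alpha(\lambda_x)}{\lambda_x}+\log\frac1{f(x,y)}+\sum_u\lambda_u\phi_\alpha(f(u,y)).
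\]
Multiply by $p(x)q(y)f(x,y)$ and sum. Use $f\le1$ in the first and third terms, and $f\log(1/f)\le1-f$ in the second. This gives
\[
z\,C(pqf/z)\le\frac1{\lambda N}\sum_xG_\alpha(\lambda Np(x))+1-z+\lambda N\,\E_{pq}\phi_\alpha(f).
\]
Pad $p$ with zeros to length $N$. Since $G_\alpha(0)=0$, Jensen's inequality bounds the first term by $\widehat G_\alpha(\lambda)/\lambda$.

\subsection{Proof of Lemma~\ref{lem:stable}}

Put $\eta:=\sqrt{2(\gamma_1+\gamma_2)}$. The last term in the lemma is $2\eta(3+\log N)$. If $\eta=0$, the claim follows from \eqref{eq:C}. If $\eta\ge\frac12$, it follows from $C(\pi)\le\log N$. Assume $0<\eta<\frac12$, and define
\[
Q':=Q_WQ_{X|W}Q_{Y|W},\qquad Q'':=\pi\,Q_{W|XY},\qquad S:=\min\{Q,Q',Q''\}.
\]
The kernel $Q_{W|XY}$ is chosen arbitrarily where $Q_{XY}=0$. We have $D(Q\|Q')=\gamma_1$ and $D(Q\|Q'')=\gamma_2$. Let $\sigma$ be the total mass of $S$. In the sums below, terms with a zero denominator are omitted.

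\subsubsection{Estimates for $S$}
For $0\le b\le a$, we have $(a-b)^2/a\le2d(a\|b)$. At each point $S$ equals one of $Q,Q',Q''$. Therefore
\begin{equation}
\sum\frac{(Q-S)^2}{Q}\le\eta^2,\qquad 1-\sigma\le\eta,\label{eq:S1}
\end{equation}
where the second bound follows from the first by the Cauchy--Schwarz inequality. Next,
\[
\frac{(Q''-S)^2}{Q''}\le4\big(\sqrt{Q''}-\sqrt S\big)^2\le8\big(\sqrt{Q''}-\sqrt Q\big)^2+8\big(\sqrt Q-\sqrt{Q'}\big)^2.
\]
Since $(\sqrt a-\sqrt b)^2\le d(a\|b)$, it follows that
\begin{equation}
\sum\frac{(Q''-S)^2}{Q''}\le4\eta^2.\label{eq:S2}
\end{equation}
Finally, we show that
\begin{equation}
\E_{Q'}\,\phi_\alpha(S/Q')\le\frac\alpha{1-\alpha}\gamma_1+\gamma_2.\label{eq:S3}
\end{equation}
Points with $S=Q'$ contribute nothing to the left side. At every other point, $S$ equals $Q$ or $Q''$, so $d(Q\|S)\le d(Q\|Q'')$. For $\alpha<1$, \eqref{eq:S3} now follows from the pointwise identity
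\[
\alpha\,d(Q\|Q')+(1-\alpha)\,d(Q\|S)=d\big(Q\,\|\,(Q')^\alpha S^{1-\alpha}\big)+(1-\alpha)\,Q'\phi_\alpha(S/Q').
\]
For $\alpha=1$ and $\gamma_1=0$, it follows from $Q'=Q$ and $Q\,\phi_1(S/Q)=d(Q\|S)$.

\subsubsection{Passing Through the Common Part}
Let $\bar S:=S/\sigma$. For each $T\in\{Q,Q''\}$, extend $T$ by a bit $B$ with
\[
\Pr(B=1\,|\,w,x,y):=(1-\eta)\frac{S(w,x,y)}{T(w,x,y)}.
\]
In both cases, $B=1$ has probability $\zeta:=(1-\eta)\sigma\ge1-2\eta$, and $(W,X,Y)$ has law $\bar S$ given $B=1$. The factor $1-\eta$ makes $B$ nearly uninformative. Indeed, compare its conditional law with the Bernoulli$(1-\eta)$ law and bound relative entropy by the $\chi^2$ divergence. This gives
\[
I_T(B;WXY)\le\frac1\eta\sum\frac{(T-S)^2}T.
\]
By \eqref{eq:S1} and \eqref{eq:S2}, the right side is at most $\eta$ for $T=Q$ and at most $4\eta$ for $T=Q''$.

Under $Q''$, the pair $(X,Y)$ has law $\pi$. Apply \eqref{eq:chain} with $U=B$, and then apply it under $\bar S$ with $U=W$. We obtain
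\begin{equation}
C(\pi)\le4\eta+2\eta\log N+\zeta I_{\bar S}(XY;W)+\zeta\sum_w\bar S(w)\,C(\bar S_{XY|W=w}).\label{eq:A1}
\end{equation}
Under $Q$, the chain rule gives
\begin{equation}
\zeta I_{\bar S}(XY;W)\le I_Q(XY;W|B)\le I_Q(XY;W)+I_Q(B;WXY)\le I_Q(XY;W)+\eta.\label{eq:A2}
\end{equation}

\subsubsection{Completion of the Proof}
For each $w$ with $S(w)>0$, apply Lemma~\ref{lem:thin} with $p=Q_{X|W=w}$, $q=Q_{Y|W=w}$ and $f=(S/Q')(w,\cdot,\cdot)$. Here $z=S(w)/Q(w)$ and $pqf/z=\bar S_{XY|W=w}$. Multiply by $Q(w)$ and sum over $w$. Using $\zeta\bar S(w)\le S(w)$, \eqref{eq:S1} and \eqref{eq:S3}, we get
\begin{equation}
\zeta\sum_w\bar S(w)\,C(\bar S_{XY|W=w})\le\lambda N\Big(\frac\alpha{1-\alpha}\gamma_1+\gamma_2\Big)+\frac{\widehat G_\alpha(\lambda)}\lambda+\eta.\label{eq:A3}
\end{equation}
Insert \eqref{eq:A2} and \eqref{eq:A3} into \eqref{eq:A1}, and take the infimum over $\lambda$. The error terms add up to $2\eta(3+\log N)$, as required.

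\section{Proofs of Lemmas~\ref{lem:source} and~\ref{lem:design}}\label{app:source}

\subsection{Proof of Lemma~\ref{lem:source}}

Write $\pi:=\pi_N$. Sums over $x$ run over $\calI$, and sums over $j$ run over $1\le j\le J_x$. Implied constants depend on the design.

\subsubsection{The Exponent}
For any function $\varphi$ with $\varphi(1)=0$,
\begin{equation}
\E_{pq}\varphi(f)=\sum_xp(x)^2\sum_j\nu_{x,j}\varphi(f_{x,j})=\frac1N\sum_\tau\theta_\tau r_\tau^2\sum_j\nu_{\tau,j}\varphi(f_{\tau,j})+O(N^{-2}).\label{eq:moment}
\end{equation}
In particular, $1-Z=O(1/N)$. Since $\pi\le pq/Z$, both $D(\pi\|pq)$ and $|\pi-pq|$ are $O(1/N)$. Equation \eqref{eq:moment} also gives
\begin{align*}
(1-\alpha)D_\alpha(pq\|\pi)&=(1-\alpha)\log Z-\log\E_{pq}f^{1-\alpha}=\frac{(1-\alpha)\cost_\alpha(\theta)}N+O(N^{-2}),\\
D(pq\|\pi)&=\log Z-\E_{pq}\log f=\frac{\cost_1(\theta)}N+O(N^{-2}).
\end{align*}
The first estimate is uniform in $\alpha\in(0,1)$. The law $(pq)^n$ is produced by a code of rate zero. This proves the bound on $E_\alpha(\pi,0)$, and \eqref{eq:chernoff} gives the bound on $E_{\TV}(\pi,0)$.

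\subsubsection{The Common Information}
For any pattern and any $b>0$, we have $h\sum_j\e^{-s_jb}\le1/b$. Sum the first identity in \eqref{eq:taylor} over $u=s_j$ with weights $h$, and compare with the second. This gives
\begin{equation}
d(a\|1)\ge\sum_jm_j\big(\e^{-s_ja}-\e^{-s_j}\big)+\omega\,(a-1)\qquad(a\ge0),\label{eq:discrete}
\end{equation}
where $\omega:=\sum_jm_js_j\e^{-s_j}$. Our dual witness is
\[
L(x,y):=\frac{s_{x,y_x}}{p(x)}-\sum_{u\in\calI}\ell_{u,y_u},
\]
with the first term omitted when $x=0$.

Let $p'q'$ be any product distribution on $\calX\times\calY$. The coordinates of $Y$ need not be independent under $q'$. With $a_x:=p'(x)/p(x)$,
\[
\E_{p'q'}L=\E_{q'}\sum_x\big(a_xs_{x,Y_x}-\ell_{x,Y_x}\big).
\]
The Gibbs variational inequality and the independence of the coordinates under $q$ yield
\begin{align*}
D(q'\|q)+\E_{p'q'}L&\ge-\sum_x\log\E_q\exp\big(\ell_{x,Y_x}-a_xs_{x,Y_x}\big)\\
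&=-\sum_x\log\Big(1+p(x)\sum_j\big(m_{x,j}\e^{-a_xs_{x,j}}-\nu_{x,j}\big)\Big)\\
&\ge\sum_xp(x)\sum_j\big(\nu_{x,j}-m_{x,j}\e^{-a_xs_{x,j}}\big).
\end{align*}
Add $D(p'\|p)\ge\sum_xp(x)\,d(a_x\|1)$ and apply \eqref{eq:discrete}. The terms that are nonlinear in $a_x$ cancel, leaving
\[
D(p'q'\|pq)+\E_{p'q'}L\ge\sum_xp(x)\sum_j\big(\nu_{x,j}-m_{x,j}\e^{-s_{x,j}}\big)+\sum_x\omega_x\big(p'(x)-p(x)\big).
\]
Average this over an optimal auxiliary for $\pi$, using \eqref{eq:average}. The last sum becomes $\sum_x\omega_x(\pi_X(x)-p(x))=O(1/N)$. Hence
\begin{equation}
C(\pi)\ge\sum_xp(x)\sum_j\big(\nu_{x,j}-m_{x,j}\e^{-s_{x,j}}\big)-\E_\pi L-O(1/N).\label{eq:witness}
\end{equation}

It remains to bound $\E_\pi L$. For $j\ge1$,
\[
\pi(X=x,\,Y_x=j)=\frac{p(x)^2\nu_{x,j}f_{x,j}}Z,\qquad
\pi(Y_x=j)\ge p(x)\nu_{x,j}\,\frac{Z-p(x)}Z.
\]
For the inequality, we kept only the event $X\ne x$ and used that $f(u,Y)$ is independent of $Y_x$ under $q$ when $u\ne x$. Since $\ell_{x,j}\ge0$, it follows that
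\[
\E_\pi L\le\sum_xp(x)\sum_j\nu_{x,j}\big(s_{x,j}f_{x,j}-\ell_{x,j}\big)+O(1/N).
\]
Substituting into \eqref{eq:witness} gives $C(\pi)\ge\gain(\theta)-O(1/N)$.

\subsection{Proof of Lemma~\ref{lem:design}}

\subsubsection{A Lagrangian Bound}
We first show that for all $\alpha\in(0,1]$ and $\lambda>0$,
\begin{equation}
\sup_\theta\big\{\gain(\theta)-\lambda\cost_\alpha(\theta)\big\}\ge\widehat G_\alpha(\lambda)/\lambda.\label{eq:lagr}
\end{equation}
Given $r,h,J$, put $u:=\lambda r$ and choose the pattern with
\[
\ell_j:=u\,\kappa_\alpha(s_j/u),\qquad f_j:=\kappa_\alpha'(s_j/u).
\]
By \eqref{eq:legendre}, $\ell_j-s_jf_j=u\,\phi_\alpha(f_j)$. Therefore
\[
\gain(\tau)-\lambda\cost_\alpha(\tau)=r\,h\sum_{j=1}^J\frac{\e^{-u\kappa_\alpha(s_j/u)}-\e^{-s_j}}{s_j^2}.
\]
This is a Riemann sum of an integrable function that extends continuously to $s=0$. Let $h\to0$ with $Jh$ fixed, and then let $Jh\to\infty$. The sum tends to $rG_\alpha(u)/u=G_\alpha(\lambda r)/\lambda$.

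Now $\widehat G_\alpha(\lambda)$ is the supremum of $\sum_i\theta_iG_\alpha(\lambda r_i)$ over finite families of nonnegative numbers with $\sum_i\theta_i=\sum_i\theta_ir_i=1$. Discard the terms with $r_i=0$, which contribute nothing. Multiply the other weights by a factor slightly below one, and use the pattern above for each $r_i$. The resulting designs prove \eqref{eq:lagr}.

Taking $\alpha=1$ and $\lambda\downarrow0$ in \eqref{eq:lagr}, we see from \eqref{eq:G1lower} that $\sup_\theta\gain(\theta)=\infty$.

\subsubsection{Duality}
Let $V(t):=\sup\{\gain(\theta):\cost_\star(\theta)\le t\}$ for $t\ge0$. The gain is linear in $\theta$, the cost is convex, and both vanish at zero. So $V$ is nonnegative, nondecreasing and concave. Fix $t>0$. We may assume $V(t)<\infty$. Then $V$ is finite everywhere and has a supergradient $\Lambda\ge0$ at $t$. Consequently,
\begin{equation}
V(t)\ge\Lambda t+\sup_\theta\big\{\gain(\theta)-\Lambda\cost_\star(\theta)\big\}.\label{eq:dual}
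\end{equation}
Since the gain is unbounded, $\Lambda>0$. For $\star=\alpha$, \eqref{eq:lagr} and \eqref{eq:dual} give $V(t)\ge\Psi_\alpha(t)$.

For $\star=\TV$, define for $\alpha\in[0,1]$
\[
H(\theta,\alpha):=\gain(\theta)-\Lambda\sum_\tau\theta_\tau r_\tau^2\sum_j\nu_{\tau,j}\big(\alpha+(1-\alpha)f_{\tau,j}-f_{\tau,j}^{1-\alpha}\big).
\]
The supremum in \eqref{eq:dual} equals $\sup_\theta\min_\alpha H(\theta,\alpha)$. The function $H$ is affine in $\theta$ on a convex set, and it is continuous and convex in $\alpha$ on a compact interval. Under these conditions, Fan's minimax theorem \cite[Theorem~2]{Fan} gives $\sup_\theta\min_\alpha H=\min_\alpha\sup_\theta H$.

At $\alpha\in\{0,1\}$ we have $H=\gain$, whose supremum is infinite. So the minimum is attained at some $\alpha\in(0,1)$. There $H=\gain-\lambda\cost_\alpha$ with $\lambda:=(1-\alpha)\Lambda$. By \eqref{eq:lagr} and \eqref{eq:dual},
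\[
V(t)\ge\frac{\lambda t}{1-\alpha}+\frac{\widehat G_\alpha(\lambda)}\lambda\ge\Psi_{\TV}(t).
\]
This proves the lemma.

\end{document}
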